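\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Id}{\mathbf{Id}}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{A short proof of boundary feedback stabilization for symmetric hyperbolic systems with a Lyapunov potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We reprove the stabilization theorem of Herty and Thein for linear symmetric hyperbolic systems on a bounded domain in $\R^d$. The theorem assumes a weight that satisfies a linear matrix inequality dominating the lower order terms, and controls whose weighted incoming flux does not exceed the outgoing one. It asserts exponential decay in $L^2$ for solutions in $C^1((0,T),H^s)$, $s\ge 1+d/2$. With the decay rate placed in the weight, the proof reduces to one pointwise inequality and one application of the divergence theorem. The argument is a shortened form of the classical energy method. We illustrate the theorem with the linearized barotropic Euler equations in the supersonic regime.
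\end{abstract}

\section{Introduction}

Weighted $L^2$ norms are a standard tool for the boundary stabilization of hyperbolic balance laws in one space dimension. Exponential weights are used for this purpose in \cite{XS,CAB}, and the monograph \cite{BC} gives an account of the theory and of its applications to gas and water flows.

For several space dimensions, Herty and Thein first treated systems with diagonal Jacobians \cite{HTdiag} and then general symmetric systems \cite{HT}. The main result of the latter paper, \cite[Theorem 2.4]{HT}, uses a weight $\exp(\mu(\x))$ for which $\nabla\mu$ solves a \emph{linear matrix inequality (LMI)} that dominates the lower order terms. It shows that the weighted energy of a sufficiently regular solution decays exponentially, provided that the controls feed in no more weighted energy than leaves the domain. Yang and Yong \cite{YY} obtained decay for two-dimensional relaxation systems with an affine weight, and the two approaches are compared in \cite{HTrel}. Recently Yang \cite{Yang} passed from such linear estimates to small solutions of quasilinear systems with non-characteristic, strictly dissipative boundaries.

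The common source of these estimates is the energy identity for symmetric systems, see Friedrichs \cite{F54,F58} and the monograph \cite{BS}. It is classical to absorb lower order terms in this identity by a factor that is exponential in time. Weights depending on both time and space occur in Carleman estimates for symmetric systems \cite{FTY,LLWY}. In particular, Li, L\"u, Wang and Yang \cite{LLWY} combine the same LMI with an exponent that is linear in time, and deduce exact controllability.

This note proves \cite[Theorem 2.4]{HT}, with the same rate and the same range of Sobolev exponents, in two displayed formulas. We use the weight $\exp(\mu(\x)+C_Lt)$, where $C_L$ is the decay rate to be proved. For this weight the interior hypotheses say that a single vector field in space-time has non-positive divergence, and the hypothesis on the controls says that its flux through the boundary is non-negative. No volume integral is left to estimate and no Gronwall argument is needed. We do not claim a new method: the identity goes back to Friedrichs, and the weight is of the type used in \cite{LLWY}. The contribution is the shorter route to the theorem, and Remark \ref{rem:compare} states what is saved in comparison with the closest earlier arguments.

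The theorem is stated in Section \ref{sec:thm} and proved in Section \ref{sec:prf}. Section \ref{sec:euler} applies it to the barotropic Euler equations.

\section{Stabilization of Linear Symmetric Hyperbolic Systems in Several Dimensions}\label{sec:thm}

Let $\Omega\subset\R^d$ be a bounded domain with piecewise $C^1$ boundary and outer unit normal $\nu$, and let $0<T\le\infty$. With $\partial_k=\partial/\partial x_k$ we consider
\begin{equation}\label{eq:sys}
\begin{cases}
\displaystyle\partial_t\w+\sum_{k=1}^d\A^{(k)}(\x)\,\partial_k\w+\B(\x)\w=0, & (t,\x)\in(0,T)\times\Omega,\\[1mm]
\w(0,\x)=\w_0(\x), & \x\in\Omega.
\end{cases}
\end{equation}
The unknown $\w$ takes values in $\R^n$, and the initial value is attained in $L^2(\Omega)$. The real $n\times n$ matrices $\A^{(k)}$ are symmetric and of class $C^1(\overline\Omega)$, while $\B$ is bounded and measurable. We fix a constant $C_B$ such that, almost everywhere,
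\begin{equation}\label{eq:CB}
\w^\top\Big(\sum_{k=1}^d\partial_k\A^{(k)}-2\B\Big)\w\le C_B|\w|^2 .
\end{equation}
Since the matrix in brackets is bounded, $C_B$ can be chosen independently of $\w$. This is the constant of \cite[(3.2)]{HT}, because a quadratic form depends only on the symmetric part of its matrix.

On $\partial\Omega$ let $\A^*=\sum_k\nu_k\A^{(k)}$, and let $\mathbf{T}$ be a measurable field of orthogonal matrices with $\mathbf{T}^\top\A^*\mathbf{T}=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The characteristic variables $\mathbf{q}=\mathbf{T}^\top\w$ then satisfy
\begin{equation}\label{eq:diag}
\w^\top\A^*\w=\sum_{i=1}^n\lambda_iq_i^2 .
\end{equation}
For each $i$ the boundary is the disjoint union of $\Gamma_i^+=\{\lambda_i\ge0\}$ and $\Gamma_i^-=\{\lambda_i<0\}$. The controls $\tilde u_i$ prescribe the incoming variables,
\begin{equation}\label{eq:bc}
q_i(t,\x)=\tilde u_i(t,\x),\qquad \x\in\Gamma_i^-,\quad i=1,\dots,n.
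\end{equation}
In \cite{HT} the controls are written as $\mathbf{u}=\mathbf{T}\tilde{\mathbf{u}}$ and are used in the form \eqref{eq:bc}, see also Remark \ref{rem:bc}. As usual, $H^s(\Omega)$ denotes the space of restrictions of functions in $H^s(\R^d)$.

\begin{defi}
A function $\mu\in H^s(\Omega)$ is a \emph{feasible Lyapunov potential} with constant $C_A$ if $m_k=\partial_k\mu$ solves the LMI
\begin{equation}\label{eq:LMI}
C_A\Id+\sum_{k=1}^dm_k(\x)\A^{(k)}(\x)\le0\qquad\text{for almost every }\x\in\Omega.
\end{equation}
\end{defi}

The following is the theorem of Herty and Thein, with the constants in the stability estimate made explicit.

\begin{thm}\label{thm:main}
Let $s\ge1+d/2$ and let $\w\in C^1((0,T),H^s(\Omega))^n$ solve \eqref{eq:sys} and \eqref{eq:bc}. Let $\mu\in H^s(\Omega)$ be a feasible Lyapunov potential with $C_L:=C_A-C_B>0$, and put
\[
L(t)=\int_\Omega|\w(t,\x)|^2e^{\mu(\x)}\,\dd\x .
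\]
Suppose that for all $t\in(0,T)$ the controls satisfy
\begin{equation}\label{eq:control}
-\sum_{i=1}^n\int_{\Gamma_i^-}\lambda_i\tilde u_i^2\,e^{\mu}\,\dd S\le\sum_{i=1}^n\int_{\Gamma_i^+}\lambda_iq_i^2\,e^{\mu}\,\dd S .
\end{equation}
Then, for all $t\in(0,T)$,
\begin{equation}\label{eq:decay}
L'(t)\le-C_LL(t)
\end{equation}
and
\begin{equation}\label{eq:stable}
\|\w(t,\cdot)\|_{L^2(\Omega)}\le e^{(\max\mu-\min\mu)/2}\,e^{-C_Lt/2}\,\|\w_0\|_{L^2(\Omega)} .
\end{equation}
In particular, for $T=\infty$ the solution is exponentially stable in the $L^2$ sense.
\end{thm}

The proof uses the product rule and the divergence theorem for the field $(e^\mu\w^\top\A^{(k)}\w)_{k=1}^d$, and it differentiates $L$ under the integral sign. The last operation is allowed because $H^s(\Omega)$ embeds into $C(\overline\Omega)$. For $s>1+d/2$ the field is $C^1$ up to the boundary, so the first two are classical.

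At $s=1+d/2$ the embedding into $C^1$ fails, but both rules remain valid. Indeed, approximate $\mu$ and $\w(t,\cdot)$ in $H^s$ by smooth functions. They converge uniformly and in $H^1$, so the corresponding fields converge uniformly on $\overline\Omega$. Each term produced by the product rule contains at most one derivative of $\mu$ or $\w$ and hence converges in $L^1(\Omega)$. Both rules therefore pass to the limit.

\section{Proof of Theorem \ref{thm:main}}\label{sec:prf}

\begin{proof}
Let $E=\exp(\mu(\x)+C_Lt)$. We apply the product rule to the left-hand side below. Since the $\A^{(k)}$ are symmetric, the terms in which $\w$ is differentiated add up to $2E\w^\top(\partial_t\w+\sum_k\A^{(k)}\partial_k\w)=-2E\w^\top\B\w$. Thus, by \eqref{eq:LMI} and \eqref{eq:CB},
\begin{equation}\label{eq:key}
\begin{split}
\partial_t\big(E|\w|^2\big)+\sum_{k=1}^d\partial_k\big(E\,\w^\top\A^{(k)}\w\big)
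&=E\,\w^\top\Big(C_L\Id+\sum_{k=1}^d\big(m_k\A^{(k)}+\partial_k\A^{(k)}\big)-2\B\Big)\w\\
&\le(C_L-C_A+C_B)\,E|\w|^2=0 .
\end{split}
\end{equation}
Integrate over $\Omega$. The divergence theorem and \eqref{eq:diag} give
\begin{equation}\label{eq:mono}
\frac{\dd}{\dd t}\Big(e^{C_Lt}L(t)\Big)\le-\int_{\partial\Omega}E\,\w^\top\A^*\w\,\dd S=-e^{C_Lt}\sum_{i=1}^n\int_{\partial\Omega}\lambda_iq_i^2\,e^\mu\,\dd S\le0 ,
\end{equation}
where the last inequality is \eqref{eq:control}, as $q_i=\tilde u_i$ on $\Gamma_i^-$. This is \eqref{eq:decay} multiplied by $e^{C_Lt}$. It also shows that $e^{C_Lt}L(t)\le L(0)$, and \eqref{eq:stable} follows from $e^{\min\mu}\le e^\mu\le e^{\max\mu}$.
\end{proof}

\begin{rem}\label{rem:compare}
The proof in \cite[Section 3]{HT} expands $L'$ into a boundary integral and a volume integral and estimates them separately. For the volume integral it distinguishes the signs of the form in \eqref{eq:CB}, symmetrizes $\B$ and splits off the LMI term. It concludes with Gronwall's lemma. None of these steps for the volume integral occurs above, nor does the lemma.

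The shortest related argument we know is \cite[Lemma 3.2]{YY}, which concerns constant coefficients under different hypotheses. It also begins with a pointwise identity, but its weight does not depend on time. A volume term therefore survives the integration and is compared with the Lyapunov function, and the resulting differential inequality still has to be solved. Our gain over that scheme is modest and consists in the removal of these two steps. In contrast to the Carleman estimate in \cite{LLWY}, we need neither a change of unknown nor a large parameter.
\end{rem}

\begin{rem}
Conditions \eqref{eq:CB} and \eqref{eq:LMI} enter only through their sum. The same proof therefore applies whenever $C_L>0$ makes the quadratic form on the right-hand side of the first line of \eqref{eq:key} non-positive. This is the variant in \cite[Remark 3.2]{HT}.
\end{rem}

\begin{rem}
Every inequality in \eqref{eq:key} and \eqref{eq:mono} can be an equality, so the rate $C_L$ cannot be improved in general. Take $d=n=1$, $\Omega=(0,1)$, $\A^{(1)}=1$, $\B=-C_B/2$ and $\mu=-C_Ax$. The solution $w=\exp((C_Ax-C_Lt)/2)$ obeys the feedback law $w(t,0)=e^{-C_A/2}w(t,1)$, and $Ew^2\equiv1$.
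\end{rem}

\begin{rem}\label{rem:bc}
The boundary condition in \cite{HT} has to refer to characteristic components, as it does in \eqref{eq:bc} and in the proof given there. It would not suffice to require $w_i=(\mathbf{T}\tilde{\mathbf{u}})_i$ on $\Gamma_i^-$ for the Cartesian components $w_i$. To see this, let
\[
\Omega=(0,1)^2,\qquad \A^{(1)}=\Id,\qquad \A^{(2)}=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \B=0,\qquad \mu=-x_1 .
\]
For $0\neq f\in C_c^\infty(0,1)$ the function $\w=f(x_1-x_2)(1,1)^\top$ is a stationary solution and does not decay. It vanishes on the sides $x_1=0$ and $x_2=1$, and nothing is prescribed on $x_1=1$. On $x_2=0$ we have $\lambda_1=-1$, $\lambda_2=1$, and we may take $(\mathbf{T}\tilde{\mathbf{u}})_1=(\tilde u_1+\tilde u_2)/\sqrt2$. Choose $\tilde{\mathbf{u}}=(0,\sqrt2f(x_1))^\top$ on this side and $\tilde{\mathbf{u}}=0$ elsewhere. Then the Cartesian condition holds, and so does \eqref{eq:control}, whose left-hand side is zero.
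\end{rem}

\section{Application to the Barotropic Euler Equations}\label{sec:euler}

As in \cite[Section 4.1]{HT}, we linearize the two-dimensional barotropic Euler equations at a constant state with velocity $\overline{\mathbf{v}}$ and sound speed $\overline a>0$. Let $\w=(r,v_1,v_2)^\top$ consist of the scaled density perturbation and the velocity perturbation. The system takes the form \eqref{eq:sys} with $\B=0$ and
\[
\A^{(1)}=\begin{pmatrix}\overline v_1&\overline a&0\\ \overline a&\overline v_1&0\\0&0&\overline v_1\end{pmatrix},\qquad
\A^{(2)}=\begin{pmatrix}\overline v_2&0&\overline a\\0&\overline v_2&0\\ \overline a&0&\overline v_2\end{pmatrix},
\]
so that we may take $C_B=0$. The eigenvalues of $m_1\A^{(1)}+m_2\A^{(2)}$ are $\mathbf{m}\cdot\overline{\mathbf{v}}$ and $\mathbf{m}\cdot\overline{\mathbf{v}}\pm\overline a|\mathbf{m}|$. Hence \eqref{eq:LMI} reads $\mathbf{m}\cdot\overline{\mathbf{v}}+\overline a|\mathbf{m}|\le-C_A$. It is solvable with $C_A>0$ exactly when $|\overline{\mathbf{v}}|>\overline a$, and then $\mathbf{m}$ can be taken to be a negative multiple of $\overline{\mathbf{v}}$, cf.\ \cite[Example 2.3]{LLWY}.

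Now let $\Omega=(0,1)^2$, $\overline v_1>\overline a$, $\overline v_2=0$ and $0<\kappa<1$. All three characteristic variables are incoming on $x_1=0$ and none is on $x_1=1$. On each of the other two sides the only incoming variable is $(r-\nu\cdot\mathbf{v})/\sqrt2$, which we set equal to the outgoing variable $(r+\nu\cdot\mathbf{v})/\sqrt2$. We thus impose
\begin{equation}\label{eq:eulerbc}
\w(t,0,x_2)=\kappa\,\w(t,1,x_2),\qquad v_2(t,x_1,0)=v_2(t,x_1,1)=0 .
\end{equation}
The potential $\mu=2x_1\ln\kappa$ is feasible with $C_A=2(\overline v_1-\overline a)\ln(1/\kappa)$. By \eqref{eq:diag}, condition \eqref{eq:control} means $\int_{\partial\Omega}e^\mu\w^\top\A^*\w\,\dd S\ge0$. The walls do not contribute to this integral, because $\w^\top\A^{(2)}\w=2\overline a\,rv_2$. The two remaining sides cancel, because $e^\mu$ equals $1$ on $x_1=0$ and $\kappa^2$ on $x_1=1$. By Theorem \ref{thm:main}, every solution in $C^1((0,T),H^2(\Omega))^3$ with the boundary conditions \eqref{eq:eulerbc} satisfies
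\[
\|\w(t,\cdot)\|_{L^2(\Omega)}\le\kappa^{(\overline v_1-\overline a)t-1}\,\|\w_0\|_{L^2(\Omega)} .
\]

\section{Summary}

Under the LMI \eqref{eq:LMI} with $C_A>C_B$ and the flux condition \eqref{eq:control}, the theorem of Herty and Thein follows by integrating the pointwise inequality \eqref{eq:key} over the domain. The argument covers all exponents $s\ge1+d/2$, including the endpoint, and yields the rate $C_A-C_B$, which is optimal in general. As in \cite{HT}, the result is an estimate for a given solution, and the existence of closed-loop solutions is not addressed.

\end{document}
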